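# A Multiplicative Lower Bound for Semi-Parametric Contextual Bandits with a Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-parametric contextual bandit, each of $L$ arms pays a parametric function of $d$ evolving features plus its own unknown bias. For a linear function, the two parts contribute additively to the $T$-step regret. We show that this can fail once the linear score passes through a known link, even one whose slope is bounded above and below. We study Top-1 selection with Gaussian noise and features fixed before play. For links with a suitable jump in a derivative, including leaky ReLU, ELU and softsign, the minimax regret is $\tilde\Theta(\sqrt{dLT})$, provided that $d$ exceeds a constant, $L\ge d$, and $T$ exceeds a polynomial in $L$. Yet the two parts separately cost only $\tilde O(d\sqrt T)$ and $\tilde O(\sqrt{LT})$. For analytic links, including logistic and probit, we give an algorithm with regret $\tilde O(d\sqrt T+\sqrt{LT})$, which is optimal up to logarithms when $d^2\le L\le T$. Hence a symmetric, piecewise analytic link with such slopes has additive regret if and only if it is analytic.

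## 1 Introduction

A bandit learner can treat its arms separately, or it can share information among them through features. The first approach needs no model and has regret of order $\sqrt{LT}$ for $L$ arms. The second can follow rewards that change with the context, but it relies on a correct model. Semi-parametric bandits combine the two by giving each arm a bias that corrects the shared model.

Peng *et al.* [2019] introduced such a model for evolving features, with expected reward $g(\theta^*,x_{t,a})+b_a^*$. Their framework, SPUCB, is formulated for a general function $g$. For linear $g$ they give the bound $\tilde O(\sqrt{dT}+\sqrt{LT})$, so the biases cost no more than one extra $L$-armed bandit. How far beyond linear functions can this guarantee be carried?

In this paper we study $g(\theta,x)=\sigma(\theta^\top x)$ for a known link $\sigma$ with slope in $[\kappa,1]$. Without biases, every such link admits regret $\tilde O(d\sqrt T)$. With biases, these links behave very differently. We prove the following for Top-1 selection, Gaussian noise and features fixed before play.

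- If $\sigma$ has a *rising break*, such as a convex kink or a jump in its second derivative, every algorithm has regret $\Omega(\sqrt{dLT})$. This holds for $d$ above a constant, $L\ge d$ and $T$ above a polynomial in $L$ (Theorem 4.1). The bound is tight up to a factor $\sqrt{\ln T}$ (Theorem 4.2).
- If $\sigma$ is analytic, a two-step UCB algorithm has regret $\tilde O(d\sqrt T+\sqrt{LT})$ (Theorem 5.1).
- For symmetric, piecewise analytic links, these two cases are exhaustive (Theorem 5.2).

The lower bound rests on the fact that a bias can hide the score $\theta^{*\top}x$ of its arm. The learner then cannot tell how close the arm is to the break. When a common trend moves all scores, a few arms cross the break one after another, and each crossing forces a new search among $\Omega(L)$ arms.

## 2 Related Work

Firstly, arm-specific biases with constant features were studied by Ghosh *et al.* [2017] and Ou *et al.* [2019]. With evolving features and linear $g$, the model is a linear bandit in dimension $d+L$, so the additive rate also follows from Chu *et al.* [2011]. Das and Sinha [2024] study more general linear models with shared and arm-specific parameters. These reductions do not apply when the bias lies outside a nonlinear link.

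Secondly, generalized linear bandits without biases have regret $\tilde O(d\sqrt T)$ [Filippi *et al.*, 2010; Russo and Van Roy, 2013]. The underlying bound on the eluder dimension needs only bounds on the slope [Li *et al.*, 2022]. Recent work treats unknown links [Dey *et al.*, 2026] and adaptively chosen action sets [Jin, 2026]. Our lower bound uses neither difficulty. For our model, the general reduction of Foster and Rakhlin [2020] gives $\tilde O(\sqrt{L(d+L)T})$. We know of no earlier lower bound beyond those for the two parts separately.

Thirdly, the closest constructions are those of Dong *et al.* [2021] and Li *et al.* [2022], who hide one good action behind the flat part of a ReLU. Dong *et al.* also note that a few leaky ReLUs can implement a ReLU. We borrow the idea of isolating an action by a threshold. Our model, however, has a single strictly increasing unit, and the flat part must be produced by biases that never change. Agarwal *et al.* [2012] obtain a product lower bound by combining many search problems, for a function class designed for that purpose.

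## 3 Semi-Parametric Contextual Bandit with a Link

A *link* is a known function $\sigma:[-1,1]\to\mathbb R$ such that, for some $\kappa>0$,
$$\kappa\le\frac{\sigma(z)-\sigma(z')}{z-z'}\le1\qquad\text{for all }z\ne z'.$$
An *instance* consists of a parameter $\theta^*\in\mathbb R^d$, biases $b_1^*,\dots,b_L^*$, and features $x_{t,a}\in\mathbb R^d$ for $t\le T$ and $a\le L$. All of them are fixed before play. We require $\|\theta^*\|_2\le1$, $\|x_{t,a}\|_2\le1$ and
$$\mu_t(a)=\sigma(\theta^{*\top}x_{t,a})+b_a^*\in[0,1].\tag{1}$$

At time $t$ the learner sees the features of that round, chooses an arm $A_t$, and receives $y_t=\mu_t(A_t)+\eta_t$. The noises $\eta_t$ are independent standard Gaussians. The minimax regret is
$$\mathrm R_\sigma(d,L,T)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(A_t)\Big).$$
We assume $L\ge2$ and $T\ge3$. Taking all features equal to zero gives $\mathrm R_\sigma=\Omega(\sqrt{LT})$ for $T\ge L$ [Lattimore and Szepesvári, 2020, Theorem 15.2].

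Constants $C$ and the constants in $O(\cdot)$ depend only on $\sigma$. We write $z_+=\max\{z,0\}$ and $\|x\|_V^2=x^\top Vx$. Our upper bounds are trivial if $d>T$ or $L>T$, so we assume $d,L\le T$ when proving them. Let $\Theta$ be a $1/T$-net of the unit ball with $|\Theta|\le(3T)^d$, and let $\tilde\theta\in\Theta$ be a point within $1/T$ of $\theta^*$.

A link is *analytic* if it extends to a real-analytic function on an open interval containing $[-1,1]$. The logistic, probit, tanh and softplus links are analytic.

**Definition 3.1.** *A link has a* rising break *of integer order $r\ge1$ if there are $z_0\in(-1,1)$, a sign $\varsigma\in\{-1,1\}$, a polynomial $P$ and a number $c>0$ such that*
$$\sigma(z_0+\varsigma z)=P(z)+c\,z_+^r+O(|z|^{r+1})\qquad\text{as }z\to0.\tag{2}$$

The leaky ReLU $\max\{z,\kappa z\}$ with $\kappa<1$ has a rising break of order 1. For even $r$ we have $(-z)_+^r=z^r-z_+^r$. So if (2) holds with $c<0$ and $r$ even, reversing $\varsigma$ gives a rising break. Thus ELU, the softsign $z/(1+|z|)$ and the Laplace distribution function have rising breaks of order 2.

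## 4 Links with a Rising Break

Assume (2) and put $p=P'(0)$. The slope condition gives $|p|\ge\kappa$. We first change variables so that the link is almost linear on one side of the break.

**Lemma 4.1.** *There is a polynomial $H$ of degree at most $r$, with $H(0)=z_0$, such that for all sufficiently small $|w|$,*
$$\big|\sigma(H(w))-\sigma(z_0)-pw-c\,w_+^r\big|\le C|w|^{r+1}.$$

*Proof.* The polynomial $(P-P(0))/p$ has an analytic inverse near $0$. Let $Q(w)=w+O(w^2)$ be the degree-$r$ Taylor polynomial of this inverse. Then $P(Q(w))=P(0)+pw+O(|w|^{r+1})$. For small $w$, $Q(w)$ has the sign of $w$, so $Q(w)_+^r=w_+^r+O(|w|^{r+1})$. Take $H=z_0+\varsigma Q$. □

### 4.1 Hard Instances

Let $q=r(r+2)=\sum_{i=1}^r(2i+1)$. For a large constant $C_0$, assume
$$L\ge d\ge2q+1,\qquad T\ge C_0L^{(2r+1)(2r+2)}.\tag{3}$$
Define
$$M=\Big\lfloor\frac{d-1}{2q}\Big\rfloor,\quad m=\Big\lfloor\frac L{2M}\Big\rfloor,\quad n=\Big\lfloor\frac TM\Big\rfloor,\quad\Delta=\frac14\sqrt{\frac{ML}T},\quad\delta=\Big(\frac\Delta c\Big)^{1/r}.$$
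Since $\Delta\le L/\sqrt T$, condition (3) gives
$$\delta\le\iota L^{-(2r+3)},\tag{4}$$
where $\iota$ can be made arbitrarily small by increasing $C_0$.

**Hidden scores.** Form $2M$ groups of $m$ arms, possibly leaving some arms over. Within each group, give the arms distinct positions $v_a\in\{1/m,2/m,\dots,1\}$. An instance is indexed by a sequence $a_1,\dots,a_M$ of arms from distinct groups. If group $g$ contains $a_j$, let
$$\pi_g(v)=\delta\big[M-j+1-Mm^2(v-v_{a_j})^2\big].$$
For the other groups, let $\pi_g=0$. The hidden score of an arm $a$ in group $g$ is $h_a=\pi_g(v_a)$, and leftover arms have $h_a=0$. Then
$$h_{a_j}=(M-j+1)\delta,\qquad h_a\le0\quad\text{for }a\notin\{a_1,\dots,a_M\}.\tag{5}$$
The biases are
$$b_a^*=\tfrac12-\sigma(z_0)-p\,h_a.$$

**Phases.** Phase $j\le M$ consists of rounds $(j-1)n+1,\dots,jn$. Any remaining rounds repeat the features of phase $M$, and we ignore their regret. An arm is *active* in phase $j$ if it belongs to a group that contains none of $a_1,\dots,a_{j-1}$. Put $\ell_j=(M-j)\delta$ and expand
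$$H(h-\ell_j)=\sum_{i=0}^rH_{j,i}\,h^i.$$

**Parameter and features.** Fix $z_1\in(-1,z_0)$ with $z_0-z_1\le1/4$. Fix $\theta_0\in(0,1)$ with $\theta_0^2>\max\{|z_0|,|z_1|\}$, and a small constant $\epsilon>0$.

We use a coordinate $0$ and coordinates $(g,i,l)$ with $g\le2M$, $1\le i\le r$ and $0\le l\le2i$. Their number is $1+2Mq\le d$. All entries not listed below are zero.

- The parameter $\theta^*$ has entry $\theta_0$ in coordinate $0$. Its entry $(g,i,l)$ is $\epsilon^{-1}$ times the coefficient of $v^l$ in $\pi_g(v)^i$.
- In phase $j$, an active arm $a$ of group $g$ has entry $H_{j,0}/\theta_0$ in coordinate $0$ and entries $\epsilon H_{j,i}v_a^l$ in the coordinates $(g,i,l)$.
- An inactive arm has entry $z_1/\theta_0$ in coordinate $0$.

Thus $\theta^{*\top}x_{t,a}$ equals $H(h_a-\ell_j)$ for an active arm and $z_1$ for an inactive one. The features of phase $j$ depend only on $a_1,\dots,a_{j-1}$.

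**Lemma 4.2.** *If $C_0$ is large enough, these are valid instances. In phase $j$, every active arm satisfies*
$$\Big|\mu_t(a)-\Big(\tfrac12-p\ell_j+\Delta\mathbf 1\{a=a_j\}\Big)\Big|\le\frac\Delta L,\tag{6}$$
*and every arm other than $a_j$ has mean at most $\mu_t(a_j)-\Delta/2$.*

*Proof.* The numbers $H_{j,i}$ are bounded by a constant, and $|H_{j,0}|\le\theta_0^2$ for small $\iota$. So a small constant $\epsilon$ ensures $\|x_{t,a}\|_2\le1$.

The absolute coefficients of $\pi_g$ sum to at most $5\delta Mm^2\le2\delta L^2\le1$. The same bound $2\delta L^2$ therefore holds for each power $\pi_g^i$ and for $|h_a|$. The entries of $\theta^*$ outside coordinate $0$ have $\ell_1$-norm at most $C\delta L^3\le C\iota$. Hence $\|\theta^*\|_2\le1$ for small $\iota$.

For an active arm, apply Lemma 4.1 with $w=h_a-\ell_j$, noting that $|w|\le3\delta L^2$. The bias cancels the term $ph_a$, so
$$\mu_t(a)=\tfrac12-p\ell_j+c\,(h_a-\ell_j)_+^r+O(\delta^{r+1}L^{2r+2}).$$
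By (5), $h_a-\ell_j$ equals $\delta$ for $a=a_j$ and is at most $0$ for the other active arms. By (4), the remainder is at most $C\iota\Delta/L$. This proves (6). Since $L\ge7$, it also gives the gap $\Delta/2$ among active arms.

Finally, active means are within $O(\iota)$ of $1/2$. Inactive means are within $O(\iota)$ of $1/2-(\sigma(z_0)-\sigma(z_1))$, which is a constant in $[1/4,1/2)$. For small $\iota$, all means lie in $[0,1]$ and the inactive arms also have gap at least $\Delta/2$. □

### 4.2 Regret Lower Bound

**Theorem 4.1.** *Suppose $\sigma$ has a rising break of order $r$. There is a constant $C_0$, depending only on $\sigma$, such that under (3),*
$$\mathrm R_\sigma(d,L,T)\ge\frac1{128}\sqrt{\frac{dLT}{8r(r+2)}}.$$

*Proof.* Fix a learner. Before play, draw $a_1,\dots,a_M$ successively, with $a_j$ uniform among the arms active in phase $j$. There are $N_j=(2M-j+1)m\ge\max\{2,L/4\}$ such arms. Call a round of phase $j$ a *miss* if $A_t\ne a_j$.

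First consider an ideal process with the same features, in which the error in (6) is set to zero. Condition on $a_1,\dots,a_{j-1}$. This fixes the features of phases $1,\dots,j$ and the biases of all arms that are inactive in these phases. It therefore fixes every ideal mean through phase $j$, except for the extra $\Delta$ on $a_j$ in phase $j$.

Let $\mathbb P_a$ be the law of the history through phase $j$ when $a_j=a$. Let $\mathbb P_0$ be the law when the extra $\Delta$ of phase $j$ is omitted. If $n_a$ counts the pulls of $a$ in phase $j$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\Delta^2\,\mathbb E_0n_a/2$. Pinsker's and Jensen's inequalities give
$$\frac1{N_j}\sum_{a\text{ active}}\mathbb E_an_a\le\frac n{N_j}+\frac{n\Delta}2\sqrt{\frac n{N_j}}\le\frac n2+\frac n4.$$
So the ideal process has at least $Mn/4$ misses in expectation.

For each fixed sequence $a_1,\dots,a_M$, (6) bounds the divergence between the ideal and real processes by $T\Delta^2/(2L^2)\le1/32$. Their total variation distance is thus at most $1/8$. Hence the real process has at least $Mn/8\ge T/16$ misses in expectation.

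Each miss costs at least $\Delta/2$ by Lemma 4.2. So some instance has regret at least $T\Delta/32=\sqrt{MLT}/128$. The theorem follows from $M\ge d/(8q)$. □

### 4.3 A Matching Upper Bound

We use the following guarantee for EXP4 [Auer *et al.*, 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2]. Suppose there are $L$ arms with gains in $[0,1]$ and $|\Theta|$ experts, where gains and advice may depend on the past. Then the expected total gain of any fixed expert exceeds that of EXP4 by at most $\sqrt{2TL\ln|\Theta|}$.

**Theorem 4.2.** *For every link, $\mathrm R_\sigma(d,L,T)=O(\sqrt{dLT\ln T})$.*

*Proof.* If arm $a$ has been pulled $N$ times before round $t$, let $\alpha_t(a)=\min\{1,5\sqrt{\ln T/N}\}$, with value $1$ for $N=0$. Expert $\theta\in\Theta$ estimates $b_a^*$ by the average of $y_i-\sigma(\theta^\top x_{i,a})$ over these pulls, or by $0$ if there are none. It adds $\sigma(\theta^\top x_{t,a})$ and clips the result to $[0,1]$. It recommends an arm that maximizes this estimate plus $\alpha_t(a)$.

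With probability at least $1-2/T$, every noise average involved is at most $\sqrt{6\ln T/N}$ in absolute value. The estimates of expert $\tilde\theta$ are then accurate to within $\alpha_t(a)$. Its advice $a_t'$ therefore satisfies
$$\mu_t(a_t')+2\alpha_t(a_t')\ge\max_a\mu_t(a).$$

Run EXP4 with gains $\frac12(\mathbf 1\{\mu_t(a)+\eta_t>0\}+\alpha_t(a))$, which the learner observes for the chosen arm. Their conditional means are $\frac12(\Phi(\mu_t(a))+\alpha_t(a))$, where $\Phi$ is the normal distribution function. On $[0,1]$ we have $1/5\le\Phi'\le1/2$. So on the event above, $\Phi(\mu_t(a_t'))+\alpha_t(a_t')\ge\max_a\Phi(\mu_t(a))$. It follows that one fifth of the expected regret is at most
$$2\sqrt{2TLd\ln(3T)}+\mathbb E\sum_t\alpha_t(A_t)+2.$$
The sum of the bonuses is at most $L+10\sqrt{LT\ln T}$. □

## 5 Two-Step UCB for Analytic Links

In this section $\sigma$ is analytic, and the local notation of Section 4 is dropped. By shifting the biases we may assume $\sigma(0)=0$. Let $B=2+2\ln T$.

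Analyticity is used only in the next lemma. It says that all translates of $\sigma^{-1}$ lie close to one space of small dimension.

**Lemma 5.1.** *There are $k=O(\ln^2T)$ and a map $\phi:[-B,B]\to\mathbb R^k$ with $\|\phi\|_2\le2$ that have the following property. For every $|\beta|\le B$ there is $u\in\mathbb R^k$ with $\|u\|_2^2=O(\ln^3T)$ such that, for all $|z|\le1$ and $|s|\le B$,*
$$\sigma(z)-s-\beta=\rho\,\big(z-u^\top\phi(s)\big)+\zeta\tag{7}$$
*for some $\rho\in[\kappa/2,2]$ and $|\zeta|\le1/T$ depending on $z,s,\beta$.*

*Proof.* Take an open interval $I\supset[-1,1]$ on which $\sigma$ is analytic and $\kappa/2\le\sigma'\le2$. Let $Y=\sigma([-1,1])$. By compactness there is $h\in(0,1]$ with two properties: real points within $h$ of $Y$ lie in $\sigma(I)$, and $\sigma^{-1}$ has a bounded holomorphic extension to the complex points within $3h$ of $Y$.

Cover $[-B,B]$ by $O(B)$ disjoint cells of length $h$. For each cell, with centre $s_0$, and each $0\le j\le\lceil C\ln T\rceil$, let $\phi$ have a coordinate equal to $((s-s_0)/h)^j$ on that cell and $0$ elsewhere. Then $\|\phi\|_2^2\le4/3$. We choose $u$ cell by cell.

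Suppose the cell, shifted by $\beta$, meets $Y$. The mean value theorem gives
$$\sigma(z)-s-\beta=\rho\,\big(z-\sigma^{-1}(s+\beta)\big),\qquad\rho\in[\kappa/2,2].$$
By Cauchy's estimate on a disc of radius $2h$, the Taylor coefficients of $\sigma^{-1}(s+\beta)$ in the variable $(s-s_0)/h$ are $O(2^{-j})$. Use them as the entries of $u$. The truncation error is at most $1/(2T)$.

Suppose instead that the shifted cell lies above $Y$. Choose the entries so that $u^\top\phi(s)=1+s+\beta-\sigma(1)$. Then (7) holds with $\zeta=0$ and
$$\rho=\frac{(\sigma(1)-\sigma(z))+(s+\beta-\sigma(1))}{(1-z)+(s+\beta-\sigma(1))}\in[\kappa,1].$$
If it lies below $Y$, use $-1+s+\beta-\sigma(-1)$ in the same way. Each cell contributes $O(B^2)$ to $\|u\|_2^2$. □

### 5.1 The Algorithm

As in SPUCB, we learn the shared part from rewards centred within each arm, and estimate the arm's level afterwards. We use separate data for the two tasks. After choosing $A_t$, the learner tosses a fair coin $\xi_t$. The round is a *contrast round* if $\xi_t=1$ and a *level round* if $\xi_t=0$.

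At time $t$, let $I_a$ and $J_a$ be the earlier contrast and level rounds of arm $a$. Write $n=|I_a|$ and $N=|I_a|+|J_a|$. A bar denotes an average over $I_a$. A single round index refers to the arm played, as in $x_i=x_{i,A_i}$.

**Step one** predicts each reward up to a constant, by exponential weights [Vovk, 1990]. Let $q_t$ be a distribution on $\Theta$, initially uniform. If $n=0$, set $s_t(a)=0$. Otherwise set
$$D_t^\theta(a)=\sigma(\theta^\top x_{t,a})-\frac1n\sum_{i\in I_a}\sigma(\theta^\top x_i),\qquad s_t(a)=\bar s+\sum_\theta q_t(\theta)D_t^\theta(a).\tag{8}$$
Since $|D_t^\theta|\le2$, a contrast round changes $\bar s$ by at most $2/(n+1)$. Hence $|\bar s|\le2\ln T$ and $|s_t(a)|\le B$.

**Step two** estimates the constant and bounds the error. With $\phi_i=\phi(s_i)$ and all sums over $i\in I_a$, define
$$W_a=T^{-2}\mathbf I+\sum\phi_i\phi_i^\top,\qquad K_a=\sum x_i\phi_i^\top,\qquad S_a=\sum x_ix_i^\top-K_aW_a^{-1}K_a^\top.$$
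Let $S=\mathbf I+\sum_aS_a$. Each arm has its own radius $R_a$, given by
$$\hat m_a=\sum_{i\in I_a}\phi_i\big[(y_i-\bar y)-(s_i-\bar s)\big],\qquad R_a^2=1+\|\hat m_a\|^2_{W_a^{-1}}+d\operatorname{tr}(S^{-1}S_a).$$
For the current feature put $\phi=\phi(s_t(a))$ and $\tilde x=x_{t,a}-K_aW_a^{-1}\phi$. Let $\Lambda=C_1\ln^{3/2}T$ for a large constant $C_1$, and set
$$\alpha_t(a)=\frac{\Lambda\sqrt N}n,\qquad\gamma_t(a)=\Lambda\Big(\sqrt d\,\|\tilde x\|_{S^{-1}}+R_a\|\phi\|_{W_a^{-1}}\Big).$$
The upper confidence bound is $U_t(a)=\infty$ if $n=0$, and otherwise
$$U_t(a)=s_t(a)+\frac1n\sum_{i\in J_a}(y_i-s_i)+\alpha_t(a)+\gamma_t(a).\tag{9}$$

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Compute $s_t(a)$ and $U_t(a)$ for all arms.
> 2. Choose $A_t\in\arg\max_aU_t(a)$, breaking ties by index. Toss $\xi_t$ and observe $y_t$.
> 3. If $\xi_t=1$ and arm $A_t$ has $n\ge1$, put $\omega=n/(n+1)$ and set $q_{t+1}(\theta)\propto q_t(\theta)\exp\big(-\frac\omega4(y_t-\bar y-D_t^\theta(A_t))^2\big)$. Otherwise set $q_{t+1}=q_t$.
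> 4. Add $t$ to $I_{A_t}$ if $\xi_t=1$, and to $J_{A_t}$ otherwise.

### 5.2 Regret Analysis

Write $f_t(a)=\sigma(\theta^{*\top}x_{t,a})$. At time $t$, for an arm with $n\ge1$, define
$$\beta_a=\bar f-\bar s,\qquad\varepsilon_t(a)=f_t(a)-s_t(a)-\beta_a,\qquad e_i=f_i-s_i-\beta_a\quad(i\in I_a).$$
Note that $|\beta_a|\le B$. Set $\varepsilon_t(a)=0$ if $n=0$, and let $E_a=\sum_{i\in I_a}e_i^2$. The next bound does not grow with $L$.

**Lemma 5.2.** *Each $E_a$ is nondecreasing in time. With probability $1-O(1/T)$, we have $\sum_aE_a\le Cd\ln T$ at all times.*

*Proof.* A contrast round increases $E_{A_t}$ by $\omega\varepsilon_t^2$, by the update formula for a sum of squared deviations. So it suffices to bound $\sum_t\varepsilon_t^2$.

Generate the noises of the contrast rounds of arm $a$ from a separate i.i.d. sequence $\eta_{a,1},\eta_{a,2},\dots$. The Helmert contrasts
$$\nu_{a,n}=\sqrt{\frac n{n+1}}\Big(\eta_{a,n+1}-\frac1n\sum_{i\le n}\eta_{a,i}\Big)$$
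are independent standard Gaussians. The first $n-1$ of them determine all differences among $\eta_{a,1},\dots,\eta_{a,n}$.

Let $\mathcal G_t$ be generated by the coins, the level-round noises and the Helmert contrasts used through time $t$. The features are deterministic, and the algorithm uses contrast-round rewards only through differences within an arm. By induction, $A_t$, $q_t$ and $s_t$ are $\mathcal G_{t-1}$-measurable. Hence the next unused contrast $\nu$ of arm $A_t$ is standard Gaussian given $\mathcal G_{t-1}$ and $\xi_t$.

In an update, $y_t-\bar y=D_t^{\theta^*}+\nu/\sqrt\omega$. Divide each update factor by its value at $\theta^*$, which does not change the normalized weights. The factor becomes
$$\exp\big(\sqrt\omega\,\nu g_\theta/2-\omega g_\theta^2/4\big),\qquad g_\theta=D_t^\theta-D_t^{\theta^*}.$$
Since $|g_\theta|\le4$ and $\omega\ge1/2$, its conditional expectation, including the coin, is
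$$\tfrac12\big(1+e^{-\omega g_\theta^2/8}\big)\le1-g_\theta^2/64.$$

Let $Z_t$ be the sum of the unnormalized weights, with $Z_0=|\Theta|$. We have $\sum_\theta q_t(\theta)g_\theta=-\varepsilon_t$. By Jensen's inequality, $Z_t\exp(\sum_{i\le t}\varepsilon_i^2/64)$ is a supermartingale. So with probability at least $1-1/T$,
$$\sum_t\varepsilon_t^2\le64\big(\ln(T|\Theta|)-\ln Z_T\big).$$
For $\tilde\theta$ we always have $|g_{\tilde\theta}|\le2/T$, so $\ln Z_T\ge-1-\max_{a\le L,\,n\le T}|\nu_{a,n}|$. This maximum is $O(\sqrt{\ln T})$ with probability $1-O(1/T)$. □

**Lemma 5.3.** *Let $m_a=\sum_{i\in I_a}\phi_ie_i$. With probability $1-O(1/T)$, for all arms and times, $N\le4n+C\ln T$ and*
$$\Big|\sum_{i\in J_a}(y_i-s_i)-\sum_{i\in I_a}(\mu_i-s_i)\Big|\le C\sqrt N\ln^{3/2}T,\qquad\|\hat m_a-m_a\|_{W_a^{-1}}\le C\ln^{3/2}T.$$

*Proof.* The bound on $N$ follows from Hoeffding's inequality for the coins and a union bound. The difference of the two sums has increments $(1-2\xi_i)(\mu_i-s_i)+(1-\xi_i)\eta_i$ along the pulls of $a$. Given the full past, these are centred and $O(B)$-sub-Gaussian. Azuma's inequality and a union bound over $a$ and $N$ give the second claim.

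For the last claim, $\hat m_a-m_a=\sum_{I_a}\phi_i(\eta_i-\bar\eta)$, and each regressor is determined before its noise. The self-normalized inequality [Abbasi-Yadkori *et al.*, 2011, Theorem 1] states that, with probability at least $1-T^{-2}$ and at all times,
$$\Big\|\sum_{I_a}\phi_i\eta_i\Big\|^2_{W_a^{-1}}\le\ln\det(T^2W_a)+4\ln T.$$
The right side is $O(\ln^3T)$. Moreover, since $W_a\succeq\sum\phi_i\phi_i^\top$, any real numbers $c_i$ satisfy
$$\Big\|\sum_{I_a}\phi_ic_i\Big\|^2_{W_a^{-1}}\le\sum_{I_a}c_i^2.\tag{10}$$
So the term with $\bar\eta$ contributes at most $\sqrt n\,|\bar\eta|$. A union bound over $a$ and $n$ makes this $O(\sqrt{\ln T})$ with probability $1-O(1/T)$. □

Let $\mathcal E$ be the intersection of the events in Lemmas 5.2 and 5.3. The constants in these lemmas do not depend on $C_1$.

**Lemma 5.4.** *If $C_1$ is large enough, then on $\mathcal E$, at all times and for all arms with $n\ge1$,*
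$$0\le U_t(a)-\mu_t(a)\le2\big(\alpha_t(a)+\gamma_t(a)\big).$$

*Proof.* Fix $t$. For each such arm, let $u_a$ be given by Lemma 5.1 for $\beta_a$. For $i\in I_a$ put $G_i=\theta^{*\top}x_i-u_a^\top\phi_i$, so that $e_i=\rho_iG_i+\zeta_i$. Define
$$Q_a=\sum_{I_a}G_i^2+T^{-2}\|u_a\|_2^2.$$
As a function of $u_a$, this is a ridge objective with minimizer $\hat u_a=W_a^{-1}K_a^\top\theta^*$. Completing the square gives
$$Q_a=\|\theta^*\|_{S_a}^2+\|\hat u_a-u_a\|_{W_a}^2.\tag{11}$$
The ridge penalties and the terms $\zeta_i^2$ sum to $O(1)$ over all arms. So Lemma 5.2 gives $\sum_aQ_a\le Cd\ln T$, and therefore
$$\|\theta^*\|_S^2\le Cd\ln T,\qquad\|\theta^*\|_{S_a}^2\le\|\theta^*\|_S^2\operatorname{tr}(S^{-1}S_a)\le CR_a^2\ln T.\tag{12}$$

Next we bound each $Q_a$ separately. Let $\hat G_i=\theta^{*\top}x_i-\hat u_a^\top\phi_i$, so that $\sum_{I_a}\hat G_i^2\le\|\theta^*\|_{S_a}^2$. We have
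$$\sum_{I_a}e_iG_i=\sum_{I_a}e_i\hat G_i+(\hat u_a-u_a)^\top m_a.$$
The left side is at least $\frac\kappa2(Q_a-C)-\sqrt{Q_a}$. By (11) and Cauchy–Schwarz, the right side is at most
$$\big(2\sqrt{Q_a}+1\big)\|\theta^*\|_{S_a}+\sqrt{Q_a}\,\|m_a\|_{W_a^{-1}}.$$
Either $Q_a\le1$, or we may divide by $\sqrt{Q_a}$. In both cases, (12) and Lemma 5.3 give
$$\sqrt{Q_a}\le C\big(1+\|\theta^*\|_{S_a}+\|m_a\|_{W_a^{-1}}\big)\le CR_a\ln^{3/2}T.\tag{13}$$

For the current feature,
$$\theta^{*\top}x_{t,a}-u_a^\top\phi=\theta^{*\top}\tilde x+(\hat u_a-u_a)^\top\phi.$$
By (7) and (11)–(13), a large $C_1$ ensures $|\varepsilon_t(a)|\le\gamma_t(a)+1/T$. Finally,
$$\mu_t(a)=s_t(a)+\frac1n\sum_{I_a}(\mu_i-s_i)+\varepsilon_t(a).$$
By Lemma 5.3, the middle term is within $\alpha_t(a)/2$ of its estimate in (9). Since $1/T\le\alpha_t(a)/2$, the lemma follows. □

**Lemma 5.5.** *Let $X_t=\min\{1,2\alpha_t(A_t)+2\gamma_t(A_t)\}$, with $X_t=1$ if arm $A_t$ has $n=0$. On $\mathcal E$,*
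$$\sum_t\xi_tX_t^2\le C(d^2+L)\ln^9T.$$

*Proof.* Consider a contrast round $t$ with arm $a$, including the case $n=0$. Using the matrices before the update, put
$$\psi_t=\frac{\tilde x}{\big(1+\|\phi\|^2_{W_a^{-1}}\big)^{1/2}},\qquad\chi_t=\min\{1,\|\phi\|^2_{W_a^{-1}}\},\qquad\chi_t'=\min\{1,\|\psi_t\|^2_{S^{-1}}\}.$$
The update adds $\phi\phi^\top$ to $W_a$. By the Sherman–Morrison formula it adds $\psi_t\psi_t^\top$ to $S_a$, which is the recursive residual identity [Brown *et al.*, 1975]. The matrix determinant lemma and the inequality $\min\{1,v\}\le2\ln(1+v)$ give, for the final sets and matrices,
$$\sum_{I_a}\chi_t\le2\ln\det(T^2W_a)=O(\ln^3T),\qquad\sum_a\sum_{I_a}\chi_t'\le2\ln\det S=O(d\ln T).\tag{14}$$

The matrix $S$ only increases. So at any time,
$$\operatorname{tr}(S^{-1}S_a)=\sum_{I_a}\|\psi_i\|^2_{S^{-1}}\le\sum_{I_a}\chi_i'.$$
By (10) and Lemma 5.3, $\|\hat m_a\|^2_{W_a^{-1}}\le2E_a+C\ln^3T$. Both bounds are nondecreasing in time. Let $R_a^{\max}$ be the largest value of $R_a$ during the run. Then Lemma 5.2 and (14) give
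$$\sum_a(R_a^{\max})^2\le C(L\ln^3T+d^2\ln T).\tag{15}$$

In each contrast round with $n\ge1$,
$$\min\{1,\gamma_t^2\}\le4\Lambda^2\big(d\chi_t'+(R_a^{\max})^2\chi_t\big).$$
Indeed, the right side is at least $1$ if $\chi_t=1$ or $\chi_t'=1$. Otherwise $\|\tilde x\|^2_{S^{-1}}\le2\chi_t'$, and the inequality follows from the definition of $\gamma_t$. By (14) and (15), these terms sum to $O((d^2+L)\ln^9T)$.

For $n\ge1$, Lemma 5.3 gives $\alpha_t^2\le C\Lambda^2(\ln T)/n$. Each value of $n$ occurs at most once among the contrast rounds of an arm, so these terms sum to $O(L\ln^5T)$. At most $L$ contrast rounds have $n=0$. □

**Theorem 5.1.** *For every analytic link, Algorithm 1 with a large enough constant $C_1$ has expected regret*
$$O\big((d\sqrt T+\sqrt{LT})\ln^{9/2}T\big).$$
*In particular, $\mathrm R_\sigma(d,L,T)=\tilde\Theta(\sqrt{LT})$ when $d^2\le L\le T$.*

*Proof.* On $\mathcal E$, the regret of round $t$ is at most $X_t$ by Lemma 5.4. Since $X_t$ is determined before the coin is tossed, $\mathbb E\sum_tX_t=2\,\mathbb E\sum_t\xi_tX_t$. Apply Cauchy–Schwarz and Lemma 5.5. The complement of $\mathcal E$ contributes $O(1)$. The matching lower bound was noted in Section 3. □

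### 5.3 Classification of Piecewise Analytic Links

Call a link *additive* if there is a constant $C$ such that
$$\mathrm R_\sigma(d,L,T)\le C\big(d^C+\sqrt L\big)\sqrt T\,\ln^CT\qquad\text{for all }d,L,T.$$
This allows any polynomial cost for the parametric part.

A link is *piecewise analytic* if $[-1,1]$ splits into finitely many closed intervals, on each of which $\sigma$ agrees with a function analytic near that interval. The *mirror* of $\sigma$ is $z\mapsto-\sigma(-z)$, which corresponds to exchanging rewards and losses. A link is *symmetric* if $\sigma(z)+\sigma(-z)$ is constant, as it is for the distribution function of a symmetric law.

**Theorem 5.2.** *A piecewise analytic link and its mirror are both additive if and only if the link is analytic. A symmetric, piecewise analytic link is additive if it is analytic. Otherwise it has a rising break, and its minimax regret is $\tilde\Theta(\sqrt{dLT})$ under (3).*

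*Proof.* Analytic links and their mirrors are additive by Theorem 5.1.

If $\sigma$ is not analytic, two adjacent pieces have different Taylor series at their common endpoint $z_0$. By continuity they first differ at some order $r\ge1$. So (2) holds with $\varsigma=1$ and some $c\ne0$. If $c>0$, then $\sigma$ has a rising break. If $c<0$, then its mirror has one at $-z_0$, with $\varsigma=-1$.

A link with a rising break is not additive. Suppose it were, with an integer constant $C\ge1$. Take $L=d^{2C}$ and the smallest $T$ allowed by (3). Theorem 4.1 would then give $\sqrt d=O(\ln^Cd)$, which is false for large $d$.

A symmetric link differs from its mirror by a constant, so it has a rising break whenever its mirror does. Theorems 4.1 and 4.2 give the rate. □

## 6 Conclusions

For Top-1 selection with Gaussian noise and features fixed before play, an additive guarantee extends from linear functions to all analytic links. It fails for all links with a rising break. For these links, and under (3), the dimension and the number of arms multiply.

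Several cases remain open. We do not classify asymmetric links whose breaks all have odd order and negative sign, such as a single concave kink. For analytic links with $L<d^2$, we do not know whether the term $d\sqrt T$ is necessary. The horizon in (3) is polynomial but large, and we have not optimized it. Finally, both algorithms enumerate a net of size exponential in $d$, so they establish statistical rates only.
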